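# The Last Pair Standing: Which Changes Does Separation Depth Detect?

Claude

*Autonomous unpublished manuscript*

## Abstract

Which changes can be detected by asking how deep a random tree must grow before it separates two windows of a time series? The BnB detector of Hooi and Faloutsos averages this *separation depth* over $N$ trees, but its published guarantee concerns only false alarms. We determine its power. We assume $n$ independent observations in a cube of fixed dimension, a window proportional to $n$, and bounded densities from a class that contains all continuous densities and all histograms. The answer has three parts. (a) *One tree sees little:* whenever the two densities overlap, the separation depth is $\gamma\ln n-\gamma_2\ln\ln n+O_P(1)$, with $\gamma\approx2.955$ and $\gamma_2\approx1.077$, whether or not they differ. (b) *A growing forest suffices:* with a large enough depth limit, the permutation-calibrated score at the change time detects every such change if $N\to\infty$, however slowly. For overlapping densities, $N\to\infty$ is also necessary. (c) *Boundedness matters:* one shared singularity can hide an almost total change from any polynomial number of trees.

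## 1 Introduction

What does a change detector see if it only looks at its hardest case? BnB [8] grows random partition trees on a time series. For each tree it records the first depth at which no node contains points from both sides of a candidate change. A small average depth is taken as evidence of a change.

The idea is clear when the two sides occupy different regions. Most changes, however, only move probability between regions that both sides visit. The separation depth is then decided by the last few points that the tree resolves, however long the series is. It is not evident that such a statistic can gain power from more data.

**Informal Problem 1 (Power of Separation Depth).**

- ***Given*** *a series whose density changes from $f$ to $g$;*
- ***Determine*** *whether the BnB score reveals the change, and how many trees, of what depth, it needs.*

We study the offline algorithm on independent data, in fixed dimension, with a window proportional to $n$. Our positive results are for *regular* densities on a cube (Definition 1). We prove the following.

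1. **Depth:** The height of a fully grown tree is an explicit number $h_n$ plus a tight error, in every dimension. For overlapping densities, so is the separation depth (Theorem 5.1). The alarm threshold of [8] therefore misses all such changes (Corollary 5.1).
2. **Detection:** Suppose the depth limit exceeds $h_n$ by a diverging amount. Then a permutation test on the same score detects every change as soon as $N\to\infty$. For overlapping densities, no fixed $N$ is enough (Theorem 5.2).
3. **Blind spots:** For some unbounded densities at total variation distance arbitrarily close to 1, that test has asymptotic power no greater than its level, even with $\exp(n^{1/20})$ trees (Theorem 5.3).

## 2 Related Work

**Partition-Based Change Detection** Hooi and Faloutsos [8] introduced separation depth and bounded its false positive rate. Later methods use isolation kernels [3] or supervised forests [12]. The consistency theorem in [12] assumes a consistent classifier. BnB's trees never see the labels.

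**Consistent Nonparametric Tests** Tests based on kernels [6], spanning trees [7] and Hamiltonian paths [17] detect general alternatives by summing over many pairs of points. The convexity step in our proof is the one behind [7]. Separation depth is a maximum, so their laws of large numbers do not apply. Our averaging must come from the randomness of the trees.

**Isolation Trees** BnB's trees follow Isolation Forest [11], whose depths are analyzed in [14]. Jain, Seth and Tomar [9] obtain sharp mean depths of fixed queries in one dimension, and leave higher dimensions open. We need the *maximum* depth, in any dimension.

**Heights of Random Trees** With uniform data on a line and uniform cuts, the tree has the shape of a random binary search tree, whose height Reed [16] found up to $O(1)$. Theorem 5.1 extends this precision, in probability, to all dimensions, all regular densities and general cut laws. First-order heights are known for split trees [4] and for balls thrown into a random fragmentation [10]. In those models the cuts do not depend on the positions of the data, whereas here they do. We borrow from [10] the idea of counting $m$-tuples of points, with $m$ above a critical exponent. We also use the theory of extremes of branching random walks [1, 2, 13].

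## 3 Problem Definition

### 3.1 Problem Setting

Fix $d\ge1$, $\tau\in(0,1)$ and $0<\alpha\le\min(\tau,1-\tau)$. Put $t=\lfloor\tau n\rfloor+1$ and $w=\lfloor\alpha n\rfloor$. The points $X_1,\dots,X_n\in[0,1]^d$ are independent, with density $f$ before time $t$ and density $g$ from time $t$ on. The window consists of $L=\{X_{t-w},\dots,X_{t-1}\}$ and $R=\{X_t,\dots,X_{t+w-1}\}$. Write $\mathcal X$ for the unordered set of all $n$ points.

**Definition 1 (Regular Density).** *A density is regular if, for every $\varepsilon>0$, there is a finite axis-parallel grid on each of whose open boxes it varies by at most $\varepsilon$. Two densities overlap if $\int fg>0$.*

Regular densities are bounded, and may vanish on parts of the cube.

**Trees.** Each binary word $u$ carries an independent *mark* $(J_u,U_u)$. The coordinate $J_u$ is uniform on $\{1,\dots,d\}$. Independently, $U_u$ is a copy of a variable $U$ that is symmetric about $1/2$ and has a bounded density, positive on $(0,1)$. In BnB, $U$ is the mean of two uniforms. In Isolation Forest it is uniform.

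The root holds $\mathcal X$. A node $u$ holding a set $A_u$ of at least two points is cut in coordinate $J_u$, at the fraction $U_u$ of the way from the minimum of $A_u$ to its maximum. Its children are $u0$ (below the cut) and $u1$. A node is *mixed* if it meets both $L$ and $R$.

Table 1: Symbols and definitions

| Symbol | Interpretation |
|---|---|
| $N$, $d_{lim}$ | Number of independent trees and depth limit; both may depend on $n$ |
| $H$ | Height of a fully grown tree |
| $s$ | Separation depth: the first depth with no mixed node |
| $r_k$ | Number of points in depth-$k$ nodes that hold at least two points |
| whp | With probability tending to 1 |
| $O_P(1)$ | A tight sequence of random variables |

The change score of [8] is
$$c_t=d_{lim}+1-\frac1N\sum_{j=1}^N\min(s_j,d_{lim}+1)=\frac1N\sum_{j=1}^N\sum_{k=0}^{d_{lim}}\mathbf 1\{s_j\le k\}.$$
Every cut sends at least one point to each side. Hence
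$$r_k\ge H-k+1\qquad(k<H).\tag{3.1}$$

### 3.2 The Height Scale

Let $\psi(x)=\ln(2\,\mathbb E U^x)$. The function $-\psi(x)/x$ vanishes at $1$, is positive on $(1,\infty)$, and tends to $0$ at infinity. Let $\theta>1$ be its maximizer and $1/\gamma$ its maximum. Define
$$h_n=\Big\lfloor\gamma\ln n-\frac{3\gamma}{2\theta}\ln\ln n\Big\rfloor .$$
For BnB, $e^{\psi(x)}=8(1-2^{-x-1})/((x+1)(x+2))$, which gives $\theta\approx4.115$ and $\gamma\approx2.955$. For uniform cuts, $\theta\approx3.311$ and $\gamma\approx4.311$, as in [16]. Jensen's inequality gives $\psi(\theta)>-\theta\ln2$, so always $\gamma>1/\ln 2$.

## 4 Illustrative Example

This section is informal. Let $n=2w$ and let $f$ be uniform on $[0,1]$. Let $g$ equal $3/2$ on the left half and $1/2$ on the right half. Look at the last pair of points that a tree separates.

After a random relabeling, this pair is mixed with probability about $1/2$. Under the true labels, the probability is about $12/25$ on the left half and $4/9$ on the right half. So one tree is essentially a slightly biased coin, and its bias does not grow with $n$.

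Many trees help only if they toss different coins, and they all share the same data. The key fact is that the last pair moves from tree to tree. A branch that must follow a prescribed point is shorter, by a constant factor, than the longest branch. We must also show that the last pair visits the region where $f\ne g$ with probability bounded below. Since an $O(1)$ change in depth decides which region wins, this requires the height up to $O(1)$.

## 5 Calibrated BnB

### 5.1 Permutation Test

Fix $B\ge1$. Keeping the trees, reassign the labels $L$ and $R$ within the window by $B$ independent uniform permutations. Let $c_t^{(1)},\dots,c_t^{(B)}$ be the resulting scores, and set
$$\hat p=\frac{1+\#\{b:c_t^{(b)}\ge c_t\}}{B+1}.$$
The trees depend on the data only through $\mathcal X$. So $\hat p$ is a valid p-value when $f=g$, for all $n$ and $N$. We say the change is *detected* if $\hat p=1/(B+1)$ whp.

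### 5.2 Main Results

**Theorem 5.1 (Depth).** *Let $f,g$ be regular, possibly equal. Then $H=h_n+O_P(1)$. If they overlap, then also $s=h_n+O_P(1)$.*

**Corollary 5.1.** *Let $f,g$ be regular and overlapping.*

1. *If $d_{lim}\ge h_n$, then for any $N$, whp the alarm of [8, Theorem 6.3] is not triggered.*
2. *If $d_{lim}-h_n\to-\infty$, then $c_t=0$ whp whenever $N$ grows slowly enough.*

*Proof.* That alarm requires the average of $\min(s_j,d_{lim}+1)$ to be at most $\log_2(w+1)$. For each $\varepsilon>0$, Theorem 5.1 and Markov's inequality show that the fraction of trees with $s_j<(\gamma-\varepsilon)\ln n$ tends to $0$ in probability. Since $\gamma>1/\ln2$, part 1 follows. In part 2, $\mathbb P(s\le d_{lim})\to0$, and a union bound applies. ∎

**Theorem 5.2 (Detection).** *Let $f,g$ be regular with $\int|f-g|>0$, and let $d_{lim}-h_n\to\infty$.*

1. *If $N\to\infty$, the change is detected.*
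2. *If $f,g$ overlap, there is $\kappa>0$ such that $\liminf_n\mathbb P(\hat p=1)\ge\kappa^N$ for every fixed $N$.*

*Thus a change between overlapping regular densities is detected if and only if $N\to\infty$.*

**Theorem 5.3 (Blind Spots).** *For every $\varepsilon\in(0,1)$ there are unbounded densities $f,g$ on $[0,1]$, at total variation distance $1-\varepsilon$, with the following property. For any $d_{lim}$ and any $N\le\exp(n^{1/20})$, we have $\limsup_n\mathbb P(\hat p\le x)\le x$ for all $x\in[0,1]$.*

## 6 Theoretical Analysis

In Sections 6.1–6.3 and 6.5–6.6, $f$ and $g$ are regular and bounded by $M$. The letter $C$ denotes constants independent of $n$. We write $u\preceq v$ if $u$ is a prefix of $v$, and $(x)_m=x(x-1)\cdots(x-m+1)$.

### 6.1 Removing the Dependence on the Data

Put $\xi_{u0}=U_u$, $\xi_{u1}=1-U_u$, and $V_v=\prod_{\emptyset\ne u\preceq v}\xi_u$. These numbers depend only on the marks.

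We also attach an open box $O_v$ to every word. The root has $(0,1)^d$. Suppose $u$ is cut at $z$, and $A_u$ has range $[z_-,z_+]$ in coordinate $J_u$. Then $O_{u0}$ and $O_{u1}$ are obtained from $O_u$ by replacing its $J_u$-th side with $(z_-,z)$ and $(z,z_+)$, respectively. Words strictly below a leaf have empty boxes.

Let $\Lambda_u$ be the volume of the part of $O_u$ whose $J_u$-th coordinate lies outside the range of $A_u$. By induction, $A_u$ lies in the closure of $O_u$, the boxes are nested, and
$$|O_{ui}|=\xi_{ui}\,(|O_u|-\Lambda_u),\qquad |O_v|\le V_v.\tag{6.1}$$

Let $I_v(E)$ count the data points in $O_v\cap E$, and let $I_v$ count those in $O_v$. All these points belong to $A_v$. Almost surely each face of $O_v$ holds at most one point, so $|A_v|\le I_v+2d$.

**Lemma 6.1.** *Fix a word $v$.*

1. *If $f,g\le M_E$ on a set $E$, then $\mathbb E[(I_v(E))_m\mid\text{marks}]\le(nM_EV_v)^m$ for every $m\ge1$.*
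2. *If $f$ or $g$ is bounded away from $0$ on a cube $Q$, then $\mathbb E[\Lambda_v\mathbf 1\{O_v\subset Q\}\mid\text{marks}]\le C/n$, with $C$ independent of $v$ and the marks.*

*Proof.* At each strict ancestor of $v$, a point of $O_v$ lies strictly inside the range being cut. So adding or deleting points of $O_v$ changes no cut above $v$, and leaves $O_v$ unchanged.

For part 1, suppose $m$ specified observations lie in $O_v\cap E$. Then they lie in the box built from the other $n-m$ observations. That box is independent of them and has volume at most $V_v$. So the event has probability at most $(M_EV_v)^m$. Sum over ordered $m$-tuples.

For part 2, we use Efron's device of adding a point [5]. Say $f\ge f_0>0$ on $Q$, and draw an extra point $Y$ from $f$. If $Y$ falls in the region measured by $\Lambda_v$, then in the enlarged sample it belongs to $A_v$ and is extreme there in coordinate $J_v$. At most two points have this property, and $Y$ is exchangeable with $X_1,\dots,X_{t-1}$. Hence $f_0\,\mathbb E[\Lambda_v\mathbf 1\{O_v\subset Q\}\mid\text{marks}]\le2/t$. ∎

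### 6.2 The Largest Volumes

The positions $S(v)=-\theta\ln V_v+\psi(\theta)|v|$ form a non-lattice binary branching random walk. Since $\theta\psi'(\theta)=\psi(\theta)$, it is in the boundary case:
$$\mathbb E\sum_{|v|=1}e^{-S(v)}=1,\qquad \mathbb E\sum_{|v|=1}S(v)e^{-S(v)}=0.$$
Its steps are bounded below, so the moment conditions of the following two results hold.

- **Aïdékon [2, Theorem 1.1]:** $\min_{|v|=k}S(v)-\frac32\ln k$ converges in law.
- **Madaule [13, Proposition 2.1]:** for each $\beta>1$ there is $C$ such that, for $k\ge2$ and $x\ge1$,
$$\mathbb P\Big(k^{3\beta/2}\sum_{|v|=k}e^{-\beta S(v)}\ge e^{\beta x}\Big)\le C(1+x)e^{-x}.$$

Fix an integer $m>\theta$. Put $W_k=\sum_{|v|=k}V_v^m$ and $b_k=k/\gamma+\frac3{2\theta}\ln(k+1)$. Then $b_{h_n}=\ln n+O(1)$, and $1/\gamma\le b_{k+1}-b_k\le C_0$ for a constant $C_0$. Taking $\beta=m/\theta$ and using $\theta>1$, the two results give
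$$\ln\max_{|v|=k}V_v=-b_k+O_P(1),\qquad \mathbb E\,W_k^{1/m}\le Ce^{-b_k}.\tag{6.2}$$

The losses $\Lambda_u$ accumulate along a branch, so we need a branch on which their relative sizes are summable.

**Lemma 6.2.** *Let $v$ maximize $V_v$ at depth $k$. Then $e^{-b_k}\sum_{u\preceq v}1/V_u$ is tight as $k$ varies.*

*Proof.* Since $\psi(x)\to-\infty$, we can choose $\lambda\ge1$ with $\psi(m+m\lambda)\le-m(C_0+1)$. Let $v_j$ be the ancestor $j$ levels above $v$, and put $Y_j=V_v(V_v/V_{v_j})^\lambda$. Then
$$Y_j^m\le\sum_{|u|=k-j}V_u^m\sum_{u\preceq u',\,|u'|=k}(V_{u'}/V_u)^{m+m\lambda}.$$
Given the first $k-j$ generations, the right side has mean $W_{k-j}e^{j\psi(m+m\lambda)}$. Jensen's inequality and (6.2) give $\mathbb EY_j\le Ce^{-b_k-j}$. So $Z=e^{b_k}\sum_je^{j/2}Y_j$ has bounded mean, and
$$\sum_{j=0}^k\frac1{V_{v_j}}\le\frac1{V_v}\Big(\frac{Z}{e^{b_k}V_v}\Big)^{1/\lambda}\sum_{j\ge0}e^{-j/(2\lambda)}.$$
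Now apply the first part of (6.2). ∎

### 6.3 The Deepest Nodes

We show that the deepest nodes are few, that they avoid any prescribed hyperplane, and that they visit every cube on which $f$ or $g$ is bounded away from $0$.

**Lemma 6.3.** *For each fixed $K\ge0$, the sequence $r_{h_n-K}$ is tight. In particular $H\le h_n+O_P(1)$. Moreover, there is $C_K$ such that, whenever $f,g\le M_E$ on $E$,*
$$\mathbb P\big(I_v(E)\ge m\text{ for some }v\text{ of depth }h_n-K\big)\le C_KM_E.\tag{6.3}$$

*Proof.* Let $k=h_n-K$ and $k'=k-2d-m$. A node at depth $k$ has an ancestor $v$ at depth $k'$ with at least $2d+m$ points. Then $I_v\ge m$, so $|A_v|\le(2d+1)(I_v)_m$. By Lemma 6.1,
$$\mathbb E[r_k\mid\text{marks}]\le(2d+1)(nM)^mW_{k'}.$$
This is tight by (6.2), so $r_k$ is tight. The bound on $H$ follows from (3.1) with $k=h_n$. Finally, the probability in (6.3) is at most $\mathbb E\min\{1,(nM_E)^mW_k\}\le nM_E\,\mathbb EW_k^{1/m}$. ∎

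**Lemma 6.4.** *There is $\gamma'<\gamma$ with the following property. Call a node deep if its depth is at least $\gamma'\ln n$. Fix a coordinate $j$, and let $a$ be a real number that may depend on the data and on other trees. Then whp no deep node has $a$ in its closed range in coordinate $j$.*

*Proof.* Condition on the data and on $a$. Let $Y_k$ be the sum of $V_v^\theta$ over the depth-$k$ nodes whose range contains $a$. A cut in coordinate $j$ leaves at most one such child. So each level multiplies $\mathbb EY_k$ by at most
$$e^{\psi(\theta)}-d^{-1}\,\mathbb E\min(U,1-U)^\theta=e^{-\theta/\gamma-\zeta}$$
for some $\zeta>0$.

Let $k=\lceil(\gamma-\varepsilon)\ln n\rceil$, and call a depth-$k$ node *large* if $V_v\ge n^{-1-\varepsilon}$. The probability that a large node has $a$ in its range is at most
$$n^{\theta(1+\varepsilon)}\,\mathbb EY_k\le n^{\theta\varepsilon(1+1/\gamma)-\zeta(\gamma-\varepsilon)}.$$
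Fix $\varepsilon$ so small that this tends to $0$.

Now remove the conditioning, and choose an integer $m'$ with $\varepsilon(m'-1)>1$. Since $\sum_{|v|=k}V_v=1$, Lemma 6.1 shows that some non-large node has $I_v\ge m'$ with probability at most $M^{m'}n^{1-\varepsilon(m'-1)}\to0$. So whp only large nodes have descendants $m'+2d$ levels below them. Ranges are nested, so $\gamma'=\gamma-\varepsilon/2$ works. ∎

**Lemma 6.5.** *Let $Q$ be a closed cube on which $f$ or $g$ is bounded away from $0$, and let $\delta>0$. There are $\ell,K$ and $\kappa>0$ such that, for large $n$, each of the following holds with probability at least $1-\delta$.*

1. *Some node at depth $\ell$ has its box inside $Q$ and has a descendant $h_n-K$ levels below it.*
2. *$\mathbb P(\text{all deepest leaves lie in }Q\mid\mathcal X)\ge\kappa$.*

*Proof.* **Step 1: a box inside $Q$ grows a tall subtree.** We claim that for $\beta,\delta'>0$ there is $K$ with the following property. For large $n$, every word $z$, and any values of the marks outside the subtree of $z$,
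$$\mathbb P\big(O_z\subset Q,\ |O_z|\ge\beta,\ z\text{ has no descendant }h_n-K\text{ levels below it}\big)\le\delta'.\tag{6.4}$$

Apply Lemma 6.2 to the marks in the subtree of $z$. With probability at least $1-\delta'/2$, it gives a word $v$, lying $h_n-K$ levels below $z$ and determined by the marks, such that
$$\sum_{z\preceq u\prec v}V_z/V_u\le K_0\,ne^{-K/\gamma}.$$
Here $K_0$ depends on $\delta'$ but not on $K$. Iterating (6.1) gives
$$|O_v|\,V_z/V_v=|O_z|-\sum_{z\preceq u\prec v}\Lambda_uV_z/V_u.$$
By Lemma 6.1, the last sum, multiplied by $\mathbf 1\{O_z\subset Q\}$, has conditional mean at most $CK_0e^{-K/\gamma}$. For large $K$ it is therefore below $\beta$ except with probability $\delta'/2$. Then $|O_v|>0$, so $v$ is a node. This proves (6.4).

**Step 2: entering $Q$.** Let $x_0$ be the center of $Q$. Let $u_0,u_1,\dots$ be the path from the root that takes the side of each cut containing $x_0$, continued arbitrarily below a leaf. Given the data, the marks on this path are i.i.d. Each cut shrinks a side of the box by a factor at most $\max(U,1-U)$. So the diameter of $O_{u_\ell}$ tends to $0$ in probability as $\ell\to\infty$, uniformly in $n$.

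Let $\rho_i$ be the radius of the largest open cube centered at $x_0$ inside $O_{u_i}\cap Q$. We show by induction that $1/\rho_i$ is tight for each fixed $i$. For fixed small $\rho$, whp the cube of radius $\rho$ contains data points more than $\rho/2$ from $x_0$ on both sides, in every coordinate. If $\rho_i\ge\rho$, these points belong to $A_{u_i}$. Since $U$ has a bounded density, the next cut comes within $\varepsilon\rho$ of $x_0$ with probability at most $C\varepsilon$. Otherwise $\rho_{i+1}\ge\varepsilon\rho$, for $\varepsilon\le1/2$.

Put $\delta_1=\delta/8$. We conclude that there are $\ell$ and $\beta$ such that $z^*=u_\ell$ satisfies
$$O_{z^*}\subset Q,\qquad|O_{z^*}|\ge\beta\tag{6.5}$$
with probability at least $1-\delta_1$. Take $K$ from (6.4) with parameters $\beta/3$ and $\delta_12^{-\ell}$. A union bound over the words of length $\ell$ proves part 1.

**Step 3: overtaking the rest of the tree.** By Lemma 6.3, choose $K_1$ with $\mathbb P(H>h_n+K_1)\le\delta_1$. Put $q=K+K_1+1$. Let $\mathcal S_z$ be the event that $U_u>1-1/(2q)$ at each of $u=z,z0,\dots,z0^{q-1}$. Its probability $p>0$ does not depend on $z$ or $n$. These cuts gain $q$ levels while losing little volume.

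Let $\mathcal S=\mathcal S_{z^*}$. Given the data and the marks outside the subtree of $z^*$, it has probability $p$. So, conditionally on $\mathcal S$, each of the following fails with probability at most $\delta_1$:

- the event (6.5);
- the event that no leaf outside the subtree of $z^*$ is deeper than $h_n+K_1$.

Now fix $z$ of length $\ell$ and condition on $\mathcal S_z$. If $O_z\subset Q$ and $|O_z|\ge\beta$, then (6.1) and Lemma 6.1 give $|O_{z0^q}|\ge\beta/3$, outside an event of probability $o(1)$. Apply (6.4) at $z0^q$ and sum over $z$. Outside a further event of conditional probability $\delta_1+o(1)$, the subtree of $z^*$ reaches depth $q+h_n-K>h_n+K_1$.

When nothing fails, all deepest leaves lie below $z^*$, and hence in $Q$. Thus $\mathbb P(\mathcal S\cap\text{failure})\le4\delta_1p$ for large $n$. By Markov's inequality, $\mathbb P(\mathcal S\cap\text{failure}\mid\mathcal X)\le p/2$ with probability at least $1-8\delta_1$. Since $\mathbb P(\mathcal S\mid\mathcal X)=p$, part 2 holds with $\kappa=p/2$. ∎

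### 6.4 The Labels

Each point is labeled $L$, $R$, or "outside the window". Put
$$\bar f=\tau f+(1-\tau)g,\qquad p_L=\alpha f/\bar f,\qquad p_R=\alpha g/\bar f.$$
In the *ideal model*, points are labeled independently, and $x$ gets $L$ or $R$ with probability $p_L(x)$ or $p_R(x)$. Each of the $B$ relabelings then assigns $L$ or $R$ to the window points by independent fair coins.

**Lemma 6.6.** *Let $f,g$ be any densities and fix $q$. Given $\mathcal X$, consider the joint law of the true and permuted labels on a set of at most $q$ points. Its total variation distance from the ideal model, maximized over all such sets, tends to $0$ in probability.*

*Proof.* Let $\eta=\tau f/\bar f$. Given $\mathcal X$, the indicators of being pre-change are independent Bernoulli$(\eta(x))$ variables conditioned to sum to $t-1$. If $\int fg=0$, they are deterministic.

Otherwise, the unconditioned sum has mean $\mu=t+O_P(\sqrt n)$ and variance $\sigma^2$ of order $n$. For any sum $\Sigma$ of independent Bernoulli variables, the local limit theorem (see [15]) states that
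$$\sup_k\big|\sigma\,\mathbb P(\Sigma=k)-\phi((k-\mu)/\sigma)\big|\le C/\sigma,$$
where $\phi$ is the standard normal density. Removing $q$ summands and shifting the target by at most $q$ therefore changes the probability of the target by a factor tending to $1$ in probability, uniformly. By Bayes' rule, any $q$ indicators are asymptotically independent Bernoulli$(\eta(x))$.

Given the indicators, $L$ and $R$ are independent uniform $w$-subsets of the two classes. The relabelings are uniform balanced labelings of the window. On $q$ points, these samplings without replacement differ from their independent limits by $o(1)$. ∎

Given $\mathcal X$, the trees are independent of the labels. So the $q$ points may be chosen using the trees.

### 6.5 Proof of Theorem 5.1

A regular density is bounded away from $0$ on some cube. Lemmas 6.3 and 6.5 thus give $H=h_n+O_P(1)$. Also $s\le H$.

If $f,g$ overlap, choose $Q$ on which both are bounded away from $0$, so that $p_L,p_R\ge p_0>0$ on $Q$. Fix $q$, and go $q$ levels up from the descendant in Lemma 6.5(1). This gives a node at depth at least $h_n-K-q$ with at least $q$ points, all in $Q$. By Lemma 6.6, it is unmixed with probability at most $2(1-p_0)^q+o(1)$. So
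$$\limsup_n\mathbb P(s<h_n-K-q)\le\delta+2(1-p_0)^q,$$
which can be made arbitrarily small. ∎

### 6.6 Proof of Theorem 5.2

**Part 1.** Let $s'$ and $c_t'$ denote the separation depth and the score under one random relabeling. Since $B$ is fixed, it suffices to show that $c_t>c_t'$ whp.

**Step 1: only the last levels matter.** Fix $q$. For one tree, define
$$\mathcal K=\{k<H:\ k\le d_{lim},\ r_k\le q\},$$
$$\Gamma=\sum_{k\in\mathcal K}\big(\mathbf 1\{s\le k\}-\mathbf 1\{s'\le k\}\big),\qquad Z=\sum_{k<H,\ r_k>q}\mathbf 1\{s'\le k\}.$$
Levels $k\ge H$ contribute equally to both scores, so
$$c_t-c_t'\ge\frac1N\sum_{j=1}^N(\Gamma_j-Z_j).\tag{6.6}$$

The nodes at depth $k$ contain at least $r_k/3$ disjoint pairs of points, each pair within one node. Condition on the tree and on which points are pre-change. Reveal the permuted labels of at most $w/4$ of these pairs, one point at a time. Whatever has been revealed, the next point is in the window with probability at least $w/(2n)$. If it is, it gets each label with probability at least $1/4$. For large $n$, each pair is therefore mixed with conditional probability at least $\alpha^2/100$. With $\lambda=1-\alpha^2/100$, inequality (3.1) gives
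$$\mathbb EZ\le e_q+n\lambda^{\lfloor w/4\rfloor},\qquad e_q=\sum_{i\ge1}\lambda^{\max(q,i)/3}.\tag{6.7}$$
Note that $e_q\to0$ as $q\to\infty$.

**Step 2: different trees use different points.** Call a node *active* if it holds at least two points and its depth is in $\mathcal K$. Let $D$ be the set of points in active nodes. Then $|D|\le q$, and $\Gamma$ depends on the labels only through $D$.

By (3.1), active nodes have depth at least $H-q$. Hence $|\Gamma|\le q$, and by Theorem 5.1 all active nodes are deep whp. Apply Lemma 6.4 to tree 1, taking for $a$ the first coordinate of each point of $D_2$. It shows that $D_1\cap D_2=\emptyset$ whp.

Let $\mu_j$ be the mean of $\Gamma_j$ in the ideal model, given $\mathcal X$ and tree $j$. In that model, labels on disjoint sets are independent. So Lemma 6.6 gives
$$\mathbb E[(\Gamma_1-\mu_1)(\Gamma_2-\mu_2)]\to0.$$
Given $\mathcal X$, the $\mu_j$ are bounded and i.i.d. Since $N\to\infty$, Chebyshev's inequality yields
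$$\frac1N\sum_j\Gamma_j-\mathbb E[\mu_1\mid\mathcal X]\to0\quad\text{in probability}.\tag{6.8}$$

**Step 3: label probabilities are nearly constant on active nodes.** Let $\omega$ be the largest variation of $p_L$ or $p_R$ among the points of one active node. We claim that $\omega\to0$ in probability.

Given $\delta,\varepsilon>0$, choose $K$ such that $H-q\ge h_n-K+2d+m$ with probability at least $1-\delta$. Choose $\nu>0$ with $2\nu C_K\le\delta$, and put $E=\{\max(f,g)\le2\nu\}$.

Take a grid on whose boxes $f$ and $g$ vary by at most $\nu$. On a box not contained in $E$, we have $\max(f,g)>\nu$. In that range, $p_L$ and $p_R$ are uniformly continuous functions of $(f,g)$. So we can refine the grid until they vary by at most $\varepsilon$ on every such box.

On the event used to choose $K$, each active node has an ancestor $v$ at depth $h_n-K$ with $I_v\ge m$. By Lemma 6.4, whp each such $A_v$ lies within one grid box. By (6.3), with probability at least $1-\delta$ none of these boxes is contained in $E$. Then $\omega\le\varepsilon$, which proves the claim.

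**Step 4: the true labels separate sooner.** Suppose $i$ points independently get $L$ and $R$ with probabilities $a$ and $b$. They are unmixed with probability
$$\pi_i(a,b)=(1-a)^i+(1-b)^i-(1-a-b)^i.$$
After relabeling, this becomes $\pi_i(\bar a,\bar a)$, where $\bar a=(a+b)/2$. By convexity, $\pi_i(a,b)\ge\pi_i(\bar a,\bar a)$. For pairs,
$$\pi_2(a,b)-\pi_2(\bar a,\bar a)=\tfrac12(a-b)^2,\qquad\pi_2(\bar a,\bar a)\ge\tfrac12.$$

At each level in $\mathcal K$, give all points of an active node the label probabilities of one of them. This changes $\mu_1$ by at most $Cq^2\omega$. Each level then contributes a difference of two products of the $\pi_i$, and this difference is nonnegative.

By regularity, there is a closed cube $Q$ on which $|f-g|$ is bounded away from $0$ and $f-g$ has constant sign. So Lemma 6.5 applies to $Q$, and $\Delta=\inf_Q|p_L-p_R|>0$. For $q_0\le q$, let $\mathcal G$ be the event that all deepest leaves lie in $Q$, that $r_{H-1}\le q_0$, and that $H\le d_{lim}$.

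On $\mathcal G$, level $H-1$ belongs to $\mathcal K$, and its active nodes are at most $q_0$ pairs, all in $Q$. That level contributes at least $g_0=2^{-q_0-1}\Delta^2$. Since $\omega\le1$, Step 3 gives
$$\mathbb E[\mu_1\mid\mathcal X]\ge g_0\,\mathbb P(\mathcal G\mid\mathcal X)-o_P(1).\tag{6.9}$$

**Step 5: choosing the constants.** Given $\delta>0$, take $\kappa$ from Lemma 6.5. By Theorem 5.1 and Lemma 6.3, $r_{H-1}$ is tight and $H\le d_{lim}$ whp. Choose $q_0$ such that, for large $n$,
$$\mathbb P(r_{H-1}>q_0\text{ or }H>d_{lim})\le\delta\kappa/2.$$
By Markov's inequality, $\mathbb P(\mathcal G\mid\mathcal X)\ge\kappa/2$ with probability at least $1-2\delta$.

Next choose $q\ge q_0$ with $e_q\le\delta g_0\kappa/8$. This is possible because $g_0$ does not depend on $q$. By (6.7), for large $n$ we have $N^{-1}\sum_jZ_j\le g_0\kappa/4$ with probability at least $1-\delta$. Combining (6.6), (6.8) and (6.9),
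$$\liminf_n\mathbb P\big(c_t-c_t'\ge g_0\kappa/8\big)\ge1-3\delta.$$
Since $\delta$ is arbitrary, part 1 follows.

**Part 2.** Take $Q$ and $p_0$ as in Section 6.5, and take $\kappa_1$ from Lemma 6.5 with $\delta=1/2$. The trees are independent given $\mathcal X$. So with probability at least $\kappa_1^N/2$, the deepest leaves of every tree lie in $Q$.

Pick one deepest sibling pair from each tree. By Lemma 6.4, these $N$ pairs are disjoint whp. By Lemma 6.6, on the event above they are all mixed with conditional probability at least $(2p_0^2)^N-o_P(1)$.

In that case $s_j=H_j$ for every $j$. No relabeling can then have a smaller score, so $\hat p=1$. Take $\kappa=\kappa_1p_0^2$.

Finally, if $N$ does not tend to infinity, it is constant along a subsequence. This gives the stated equivalence. ∎

### 6.7 Proof of Theorem 5.3

Let $f$ and $g$ both equal $\varepsilon/(x\ln^2x)$ on $(0,1/e]$, which carries mass $\varepsilon$. Spread the remaining mass uniformly on $[1/2,3/4]$ for $f$, and on $[3/4,1]$ for $g$. Let $x_1<\dots<x_n$ be the sorted data, and put $q=\lfloor n^{1/10}\rfloor$.

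**The data.** Whp the numbers $\varepsilon/\ln(1/x_i)$, for $i\le q+1$, are the smallest order statistics of $n$ uniform variables. Whp these are below $2q/n$ and at least $1/(nq^2)$ apart. Hence
$$\ln(x_{i+1}/x_i)\ge\varepsilon n/(4q^4)\ge\sqrt n\qquad(i\le q).$$
Each $\ln X_i$ has a bounded density, so whp also $\ln(x_{i+1}/x_i)\ge n^{-3}$ for all $i<n$. Fix data with both properties.

**The leftmost branch.** Put $y=\exp(-n^{1/15})$. With probability at least $1-CNny\to1$, every cut on the leftmost branch of every tree has $U\ge y$. A node $\{x_1,\dots,x_i\}$ is then cut above $yx_i$. For large $n$, this lies above $x_q$ if $i>q$, and above $x_{i-1}$ if $i\le q$. So in tree $j$, the leftmost branch reaches $\{x_1,\dots,x_q\}$ at some depth $k_j$, and then loses one point per level.

**The side branches.** The right child of $\{x_1,\dots,x_i\}$ has range at most $x_i$ and gaps at least $n^{-3}yx_i$. Suppose a node $k$ levels below it holds two points. Then the product of the $k$ intervening factors $\xi$ is at least $n^{-3}y$. By Markov's inequality for the sum of the squared products, this has probability at most $n^6y^{-2}e^{k\psi(2)}$.

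Take $k=\lfloor q/2\rfloor$ and recall that $\psi(2)<0$. There are at most $Nn$ side branches. So whp, in every tree $j$, all points other than $x_1,\dots,x_q$ are isolated by depth $k_j+q/2$.

**The score.** For a labeling, let $\rho$ be the largest $i$ such that $\{x_1,\dots,x_i\}$ is unmixed. If $\rho\le q/2$, then $s_j=k_j+q-\rho$ for every $j$. So all such labelings are scored by one nondecreasing function of $\rho$.

On $(0,1/e]$ we have $p_L=p_R=\alpha$. By Lemma 6.6, the values $(\rho,\rho^{(1)},\dots,\rho^{(B)})$ for the true and permuted labels converge in law to an exchangeable vector of finite integers. Whp,
$$\hat p\ge\frac{1+\#\{b:\rho^{(b)}\ge\rho\}}{B+1}.$$
By exchangeability, the limit of the right side is at most $x$ with probability at most $x$. ∎

## 7 Conclusion

For regular densities, fixed dimension and windows proportional to $n$, we have shown:

1. **Depth:** If the densities overlap, the separation depth is $h_n+O_P(1)$, with or without a change.
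2. **Detection:** If $d_{lim}-h_n\to\infty$, the calibrated score detects every change when $N\to\infty$. For overlapping densities it does so only then.

Theorem 5.3 shows that the second conclusion can fail for unbounded densities.

These results are asymptotic and concern testing at the change time. They do not cover localization, windows much shorter than the series, or the online variant BnBO.

## References

[1] L. Addario-Berry and B. Reed. Minima in branching random walks. *Ann. Probab.*, 37, 2009.

[2] E. Aïdékon. Convergence in law of the minimum of a branching random walk. *Ann. Probab.*, 41, 2013. arXiv:1101.1810.

[3] Y. Cao, Y. Zhu, K. M. Ting, F. D. Salim, H. X. Li, L. Yang, and G. Li. Detecting change intervals with isolation distributional kernel. *JAIR*, 79:273–306, 2024.

[4] L. Devroye. Universal limit laws for depths in random trees. *SIAM J. Comput.*, 28:409–432, 1999.

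[5] B. Efron. The convex hull of a random set of points. *Biometrika*, 52, 1965.

[6] A. Gretton, K. M. Borgwardt, M. J. Rasch, B. Schölkopf, and A. Smola. A kernel two-sample test. *JMLR*, 13, 2012.

[7] N. Henze and M. D. Penrose. On the multivariate runs test. *Ann. Statist.*, 27, 1999.

[8] B. Hooi and C. Faloutsos. Branch and Border: Partition-based change detection in multivariate time series. In *SDM*, 2019.

[9] S. Jain, A. Seth, and Y. Tomar. Corrected mean depths and pairwise score fluctuations in isolation trees. arXiv:2611.41656, 2026.

[10] A. Joseph. A phase transition for the heights of a fragmentation tree. *Random Structures & Algorithms*, 39, 2011.

[11] F. T. Liu, K. M. Ting, and Z.-H. Zhou. Isolation forest. In *ICDM*, 2008.

[12] M. Londschien, P. Bühlmann, and S. Kovács. Random forests for change point detection. *JMLR*, 24(216):1–45, 2023.

[13] T. Madaule. Convergence in law for the branching random walk seen from its tip. *J. Theoret. Probab.*, 30, 2017. Numbering as in arXiv:1107.2543.

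[14] F. A. Morales, J. M. Ramírez, and E. A. Ramos. A mathematical assessment of the isolation tree method for outliers detection in big data. arXiv:2004.04512, 2020.

[15] J. Pitman. Probabilistic bounds on the coefficients of polynomials with only real zeros. *J. Combin. Theory Ser. A*, 77, 1997.

[16] B. Reed. The height of a random binary search tree. *J. ACM*, 50, 2003.

[17] Change-point detection with the shortest Hamiltonian path: Exact inference and optimal localisation in any dimension. arXiv:2612.23958, 2026.
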